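# A counterexample and a short corrected convergence proof for a derivative-free method for bound constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batta, La Cruz and Noguera (2016) state that their spectral residual method drives the residual to zero whenever the mapping is monotone and Lipschitz continuous around a box, is strictly monotone in its interior, and has an interior zero. We show that this statement is false: it fails for a $2\times2$ symmetric positive definite linear system, whatever the parameters. We give a short proof of convergence under two additional conditions. First, on the boundary of the box the negative residual never points outward. Second, either the mapping is strongly monotone or the square roots of the line search tolerances have a divergent sum. Neither condition can be dropped. For a modified method, with projected steps and a safeguarded line search, we prove convergence under the original hypotheses alone.

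**Keywords:** Monotone equations, Bound constraints, Spectral residual method, Global convergence, Counterexample.

## 1 Introduction

This note concerns the problem

$$\text{find } \mathbf x\in\Omega=\{\mathbf x\in\mathbb R^n:\mathbf l\le \mathbf x\le \mathbf u\}\ \text{ with }\ F(\mathbf x)=0, \tag{1}$$

where $F=(f_1,\dots,f_n)^T$, the bounds may be infinite, and $l_i<u_i$ for all $i$.

We use the Euclidean norm and inner product. Consider the inequality

$$\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$$

for all distinct $\mathbf x,\mathbf y$ in a set. On that set, $F$ is *monotone* if it holds with $\mu=0$, *strictly monotone* if it holds strictly with $\mu=0$, and *strongly monotone* if it holds with some $\mu>0$.

Batta, La Cruz and Noguera [1] proposed the method `rabc_monotone` for (1). It descends from SANE and DF-SANE [2, 3], and combines the Barzilai–Borwein step [4] with summable line search tolerances $\eta_k$ in the manner of Li and Fukushima [5]. Related residual methods are studied in [6–10]. In particular, Grapiglia and Chorobura [9] give complexity bounds for smooth, strongly monotone systems without constraints. Birgin and Martínez [10] point out that DF-SANE may approach a nonsolution at which $F$ is orthogonal to the gradient of $\|F\|^2$.

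The main theorem of [1], its Theorem 1, asserts that $\|F(\mathbf x_k)\|\to0$ under Assumption 1 below. **That theorem is false, so it cannot be proved at full strength.** A counterexample is

$$F(\mathbf x)=\begin{pmatrix}10&3\\3&1\end{pmatrix}\mathbf x,\qquad \Omega=[-1,\infty)^2,\qquad \mathbf x_0=(10,10)^T, \tag{2}$$

as Proposition 2 shows. We know of no earlier counterexample or correction.

We prove two replacements. Theorem 1 keeps the algorithm and adds two conditions, neither of which can be dropped. Theorem 2 keeps the hypotheses and the conclusion, and changes the step rule.

Both proofs follow the distance to the solution, and reduce to showing that the step-lengths have an infinite sum. They need neither the Dennis–Moré lemma nor the directional derivative of $\|F\|^2$ used in [1]. The reduction is the classical quasi-Fejér argument for projection methods (see [11, 12]), and we prove it in full. Our boundary condition is Nagumo's condition [13] for the box to be invariant under $\dot{\mathbf x}=-F(\mathbf x)$. Jamming of feasible direction methods at the boundary is also a classical phenomenon [14].

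Section 2 contains the algorithms and the convergence theorems. Section 3 treats the reaction-diffusion systems considered in [1]. Section 4 gives the counterexamples, and Section 5 concludes.

We write $F_k=F(\mathbf x_k)$, and $x_i^k$ for the $i$th coordinate of $\mathbf x_k$. The Euclidean projection onto $\Omega$, which is nonexpansive, is denoted by $P$. For $\mathbf x\in\Omega$, the distance to the boundary is $\delta(\mathbf x)=\min_i\min\{x_i-l_i,\,u_i-x_i\}\in[0,\infty]$.

## 2 The method and its convergence

The hypotheses of [1, Theorem 1] are as follows.

**Assumption 1.**

i) $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous, with constant $L>0$, on an open convex set containing $\Omega$. It is strictly monotone on $\mathrm{int}(\Omega)$.

ii) $F(\mathbf x_*)=0$ for some $\mathbf x_*\in\mathrm{int}(\Omega)$.

The *parameters* of the method are numbers $\gamma,\sigma,\upsilon\in(0,1)$ and $0<\alpha_0<\alpha_{max}<\infty$, and a positive sequence $\{\eta_k\}$ with $\sum_k\eta_k<\infty$.

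**Algorithm 1** (`rabc_monotone`, Algorithm 2 in [1]). Given $\mathbf x_0\in\mathrm{int}(\Omega)$, repeat for $k=0,1,\dots$

1. If $F_k=0$, stop. Otherwise put $\mathbf d_k=-\alpha_kF_k$.
2. If $\mathbf x_k+\mathbf d_k\in\mathrm{int}(\Omega)$, put $\lambda=1$. Otherwise put $\lambda=\upsilon\,\delta(\mathbf x_k)/\|\mathbf d_k\|$.
3. Replace $\lambda$ by $\sigma\lambda$ as long as the following test fails:
$$\|F(\mathbf x_k+\lambda\mathbf d_k)\|^2\le\|F_k\|^2+\eta_k-\gamma\lambda^2\|F_k\|^2. \tag{3}$$
Then put $\lambda_k=\lambda$ and $\mathbf x_{k+1}=\mathbf x_k+\lambda_k\mathbf d_k$.
4. With $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$ and $\mathbf y_k=F_{k+1}-F_k$, put $\alpha_{k+1}=\min\{\alpha_{max},\|\mathbf s_k\|^2/\langle\mathbf s_k,\mathbf y_k\rangle\}$.

We put $t_k=\alpha_k\lambda_k$, so that $\mathbf x_{k+1}=\mathbf x_k-t_kF_k$.

**Remark 1.** As observed in [1], the algorithm is well defined under Assumption 1. Step 2 produces an interior point, so by convexity all trial points are interior. Step 3 ends because $F$ is continuous and $\eta_k>0$. Finally, $0<\langle\mathbf s_k,\mathbf y_k\rangle\le L\|\mathbf s_k\|^2$, which gives

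$$\alpha_{min}:=\min\{\alpha_0,1/L\}\le\alpha_k\le\alpha_{max}. \tag{4}$$

Proposition 1 is the reduction shared by both theorems.

**Proposition 1.** *Let Assumption 1 hold. Let $\mathbf x_0\in\Omega$ and $\mathbf x_{k+1}=P(\mathbf x_k-t_kF_k)$, where $t_k\ge0$ and $\sum_kt_k^2\|F_k\|^2<\infty$. Then $\{\mathbf x_k\}$ and $\{F_k\}$ are bounded. If also $\sum_kt_k=\infty$, then $\mathbf x_k\to\mathbf x_*$.*

*Proof.* The continuous function $h(\mathbf x)=\langle F(\mathbf x),\mathbf x-\mathbf x_*\rangle$ is positive on $\Omega\setminus\{\mathbf x_*\}$. Indeed, the midpoint $\mathbf z$ of $\mathbf x$ and $\mathbf x_*$ is interior, monotonicity gives $h(\mathbf x)\ge2h(\mathbf z)$, and strict monotonicity gives $h(\mathbf z)>0$.

Put $V_k=\|\mathbf x_k-\mathbf x_*\|^2+\sum_{j\ge k}t_j^2\|F_j\|^2$. Expanding the right side of $\|\mathbf x_{k+1}-\mathbf x_*\|^2\le\|\mathbf x_k-\mathbf x_*-t_kF_k\|^2$, we get

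$$V_{k+1}\le V_k-2t_kh(\mathbf x_k).$$

So $\{V_k\}$ is nonincreasing, $\{\mathbf x_k\}$ and $\{F_k\}$ are bounded, and $\sum_kt_kh(\mathbf x_k)<\infty$.

If $\sum_kt_k=\infty$, then $h(\mathbf x_k)\to0$ along some convergent subsequence, whose limit must be $\mathbf x_*$. Thus $V_k\to0$ along that subsequence, and hence along the whole sequence. $\square$

The positivity of $h$ also shows that $\mathbf x_*$ is the only zero of $F$ in $\Omega$. A run that stops has therefore reached $\mathbf x_*$. We count such a run as convergent, and consider only infinite runs in the proofs of the two theorems.

The conditions missing from [1, Theorem 1] are the following.

**(B)** For all $\mathbf x\in\Omega$ and all $i$, we have $f_i(\mathbf x)\le0$ if $x_i=l_i$, and $f_i(\mathbf x)\ge0$ if $x_i=u_i$.

**(S)** Either $\sum_k\sqrt{\eta_k}=\infty$, or $F$ is strongly monotone on $\Omega$.

Condition (B) is vacuous when $\Omega=\mathbb R^n$. Condition (S) can always be met by choosing $\eta_k=(k+1)^{-2}$.

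**Theorem 1.** *Let Assumption 1, (B) and (S) hold. Then the iterates of Algorithm 1 satisfy $\mathbf x_k\to\mathbf x_*$, and hence $\|F(\mathbf x_k)\|\to0$.*

*Proof.* Summing (3), as in [1], gives $\gamma\sum_k\lambda_k^2\|F_k\|^2\le\|F_0\|^2+\sum_k\eta_k$. By (4) and feasibility of the iterates, Proposition 1 applies. So $\|F_k\|\le M$ for some $M>0$, and it suffices to prove $\sum_kt_k=\infty$. Suppose instead that $\sum_kt_k<\infty$, and fix $m$ with $L\sum_{k\ge m}t_k\le1/2$.

We first show that the iterates stay away from the boundary. If $l_i$ is finite, apply (B) at the point obtained from $\mathbf x_k$ by changing its $i$th coordinate to $l_i$. The Lipschitz condition gives $f_i(\mathbf x_k)\le L(x_i^k-l_i)$, so

$$x_i^{k+1}-l_i\ge(1-Lt_k)(x_i^k-l_i).$$

The same inequality holds for $u_i-x_i^k$ if $u_i$ is finite. Since $\prod_{j=m}^{k-1}(1-Lt_j)\ge1-L\sum_{j\ge m}t_j\ge1/2$, we have $\delta(\mathbf x_k)\ge\delta(\mathbf x_m)/2$ for $k\ge m$.

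For these $k$, Step 2 returns a value at least $\min\{1,\upsilon\delta(\mathbf x_m)/(2\alpha_{max}M)\}>0$. But $\lambda_k\le t_k/\alpha_{min}\to0$. Hence, for all large $k$, Step 3 has tried and rejected $\lambda_k/\sigma$.

For such $k$, put $\tau=t_k/\sigma$ and $\mathbf w=F(\mathbf x_k-\tau F_k)-F_k$. Then

$$\|\mathbf w\|\le L\tau\|F_k\|,\qquad \langle\mathbf w,F_k\rangle\le-\mu\tau\|F_k\|^2,$$

where $\mu>0$ is a constant of strong monotonicity if there is one, and $\mu=0$ otherwise. With $K=L^2+\gamma/\alpha_{min}^2$, the failure of (3) gives

$$0<\eta_k<2\langle\mathbf w,F_k\rangle+\|\mathbf w\|^2+\gamma\frac{\tau^2}{\alpha_k^2}\|F_k\|^2\le(K\tau^2-2\mu\tau)\|F_k\|^2. \tag{5}$$

Therefore $t_k>\sigma\sqrt{\eta_k}/(M\sqrt K)$ and $t_k>2\sigma\mu/K$ for all large $k$. By (S), one of these bounds contradicts $\sum_kt_k<\infty$. $\square$

For differentiable $F$, estimates of the same kind as (5) appear in [8, Theorem 4.3].

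Without (B), feasible steps along $-F_k$ cannot guarantee convergence, however their lengths are chosen (Proposition 3). To work under Assumption 1 alone, we project the trial points, as is done for instance in [7], and we limit the backtracking.

**Algorithm 2.** In Algorithm 1, replace Steps 2 and 3 by the following rule. Put $m_k=\min_{j\le k}\|F_j\|^2$. Let $\lambda_k$ be the first $\lambda$ among $1,\sigma,\sigma^2,\dots$ such that

$$\|F(P(\mathbf x_k+\lambda\mathbf d_k))\|^2\le m_k+\eta_k-\gamma\lambda^2\|F_k\|^2\quad\text{or}\quad\lambda\|F_k\|\le\frac1{k+1}. \tag{6}$$

Put $\mathbf x_{k+1}=P(\mathbf x_k+\lambda_k\mathbf d_k)$. In Step 4, take $\alpha_{k+1}=\alpha_{max}$ if $\langle\mathbf s_k,\mathbf y_k\rangle=0$.

The second alternative in (6) makes the search finite. The iterates lie in $\Omega$, possibly on its boundary. The bounds (4) still hold, since $0\le\langle\mathbf s_k,\mathbf y_k\rangle\le L\|\mathbf s_k\|^2$.

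**Theorem 2.** *Let Assumption 1 hold. For every choice of parameters, the iterates of Algorithm 2 satisfy $\mathbf x_k\to\mathbf x_*$, and hence $\|F(\mathbf x_k)\|\to0$.*

*Proof.* Since $m_{k+1}=\min\{m_k,\|F_{k+1}\|^2\}$, either alternative in (6) implies

$$\lambda_k^2\|F_k\|^2\le\frac{m_k-m_{k+1}+\eta_k}{\gamma}+\frac1{(k+1)^2}.$$

The right side is summable. So Proposition 1 applies with $t_k=\alpha_k\lambda_k$, and $\|F_k\|\le M$ for some $M>0$. Either $\lambda_k=1$, or $\lambda_k/\sigma$ was rejected, in which case $\lambda_k>\sigma/(M(k+1))$. By (4), $\sum_kt_k=\infty$, and Proposition 1 gives $\mathbf x_k\to\mathbf x_*$. $\square$

## 3 Application to steady state reaction-diffusion systems

The five-point discretization in [1, Section 3] leads to a mapping

$$F(\mathbf v)=A(\mathbf v)\mathbf v+(g_1(v_1),\dots,g_n(v_n))^T-\mathbf c\quad\text{on }\ \Omega=[-b,b]^n, \tag{7}$$

where $b>0$ and $A(\mathbf v)=(a_{ij}(\mathbf v))$ has nonpositive off-diagonal entries and nonnegative row sums. Convergence in the strongly monotone case is asserted in [1, Theorem 2], but its proof invokes [1, Theorem 1]. The next result recovers the conclusion for the unmodified algorithm, under an explicit condition on $b$.

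**Corollary 1.** *Let the mapping (7) satisfy Assumption 1 and be strongly monotone on $\Omega$. Suppose that $g_i(-b)\le c_i\le g_i(b)$ for all $i$. Then Algorithm 1 converges to the solution from every interior starting point, for every choice of parameters.*

*Proof.* If $\mathbf v\in\Omega$ and $v_i=b$, then $\sum_ja_{ij}(\mathbf v)v_j\ge b\sum_ja_{ij}(\mathbf v)\ge0$. So $f_i(\mathbf v)\ge g_i(b)-c_i\ge0$. Symmetrically, $f_i(\mathbf v)\le0$ if $v_i=-b$. Thus (B) and (S) hold, and Theorem 1 applies. $\square$

If every $g_i$ is strongly monotone with constant $C$, the condition on $b$ holds as soon as $b\ge\max_i|c_i-g_i(0)|/C$.

## 4 Counterexamples

Proposition 2 refutes [1, Theorem 1]. Its box and starting point are the two-dimensional versions of ones used in the experiments of [1].

**Proposition 2.** *The problem (2) satisfies Assumption 1, with $F$ strongly monotone. For every choice of parameters, Algorithm 1 gives $\|F(\mathbf x_k)\|\ge3/2$ for all $k$. The same holds on the bounded box $[-1,20]^2$.*

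*Proof.* The matrix is symmetric positive definite, and $\mathbf x_*=0$ is interior. Consider the linear function $\phi(\mathbf x)=2x_2-x_1$. If $x_1\ge-1$ and $\phi(\mathbf x)\ge10$, then

$$-\phi(F(\mathbf x))=4x_1+x_2=\frac{\phi(\mathbf x)+9x_1}{2}>0,\qquad f_2(\mathbf x)=\frac{\phi(\mathbf x)+7x_1}{2}\ge\frac32.$$

The iterates are feasible, $\phi(\mathbf x_0)=10$, and $\phi(\mathbf x_{k+1})=\phi(\mathbf x_k)-t_k\phi(F_k)$ with $t_k>0$. By induction, $\phi(\mathbf x_k)\ge10$ for all $k$. Hence $f_2(\mathbf x_k)\ge3/2$. $\square$

Proposition 3 shows that every violation of (B) produces such a trap.

**Proposition 3.** *Let $F$ be continuous on $\Omega$ and violate (B). Then there are $c>0$ and a nonempty open set $U\subset\mathrm{int}(\Omega)$ with the following property. Every sequence in $\Omega$ with $\mathbf x_0\in U$ and $\mathbf x_{k+1}=\mathbf x_k-t_kF_k$, $t_k\ge0$, satisfies $\|F_k\|\ge c$ for all $k$.*

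*Proof.* By symmetry, we may suppose that $p_i=l_i$ and $f_i(\mathbf p)>0$ for some $\mathbf p\in\Omega$. Choose $\rho,c,M>0$ such that $f_i(\mathbf x)\ge c$ and $\|F(\mathbf x)\|\le M$ whenever $\mathbf x\in\Omega$ and $\|\mathbf x-\mathbf p\|<\rho$. Put

$$W(\mathbf x)=\|\mathbf x-\mathbf p\|+\frac Mc(x_i-l_i),\qquad U=\{\mathbf x\in\mathrm{int}(\Omega):W(\mathbf x)<\rho\}.$$

The set $U$ is open, and it is nonempty because $W(\mathbf p)=0$.

If $W(\mathbf x_k)<\rho$, then $\|\mathbf x_k-\mathbf p\|<\rho$. Hence $\|F_k\|\ge c$, and

$$W(\mathbf x_{k+1})\le W(\mathbf x_k)+t_kM-\frac Mc\,t_kc=W(\mathbf x_k).$$

The claim follows by induction. $\square$

Proposition 4 exhibits a second failure, which occurs even without bounds.

**Proposition 4.** *Fix $n\ge1$ and any parameters with $\sum_k\sqrt{\eta_k}<\infty$. There are a $C^1$ mapping $F$ satisfying Assumption 1 with $\Omega=\mathbb R^n$, and a point $\mathbf x_0$ with $\|F(\mathbf x_0)\|=1$, for which Algorithm 1 gives $\|F(\mathbf x_k)\|\ge1/2$ for all $k$.*

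*Proof.* Let first $n=1$, and write $x_k$ for the iterates. Put

$$\kappa=\frac{\gamma}{2\alpha_{max}^2},\qquad\rho_k=\sum_{j\ge k}\sqrt{\eta_j/\kappa},\qquad\varepsilon=\min\Big\{\kappa,\frac1{2\rho_0}\Big\},$$

and define

$$\psi(z)=\min\Big\{1,\inf_k|z-\rho_k|\Big\},\qquad F(x)=1+\varepsilon\int_{\rho_0}^x\psi(z)\,dz.$$

The function $\psi$ is continuous with values in $[0,1]$. It vanishes only at $0$ and at the points $\rho_k$, and it equals $1$ on $(-\infty,-1]$. So $F$ is $C^1$, Lipschitz continuous and strictly increasing, and it has a zero. Moreover, $1/2\le F\le1$ on $[0,\rho_0]$.

Take $x_0=\rho_0$. It suffices to prove by induction that $\rho_k\le x_k\le\rho_0$. Assume this for $k$. Then $s:=x_k-x_{k+1}=\alpha_k\lambda_kF_k>0$, so $x_{k+1}<\rho_0$. If $x_{k+1}\ge\rho_k$, the induction step is complete.

Otherwise $\rho_k\in[x_{k+1},x_k]$. Since $F_{k+1}<F_k\le1$,

$$F_k^2-F_{k+1}^2\le2(F_k-F_{k+1})\le2\varepsilon\int_{x_{k+1}}^{x_k}|z-\rho_k|\,dz\le\kappa s^2.$$

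The test (3) now gives

$$2\kappa s^2\le\gamma\lambda_k^2F_k^2\le\eta_k+F_k^2-F_{k+1}^2\le\eta_k+\kappa s^2.$$

Thus $s\le\sqrt{\eta_k/\kappa}=\rho_k-\rho_{k+1}$, and $x_{k+1}\ge\rho_{k+1}$.

For $n>1$, let the mapping act by this function on the first coordinate and by the identity on the others, and start at $(\rho_0,0,\dots,0)^T$. $\square$

Since $\|F(\mathbf x_0)\|=1$, Proposition 4 covers the choice $\eta_k=0.99999^k(1000+\|F(\mathbf x_0)\|^2)$ made in [1].

**Remark 2.** The examples locate two errors in [1].

(i) The proof of its Theorem 1 assumes that $\lambda_k/\sigma$ was rejected whenever $\lambda_k\ne1$. This need not hold when Step 2 has shortened the step.

(ii) Its Proposition 6 asserts that the derivative of $\|F\|^2$ in the direction $-F$ is negative wherever $F\ne0$. The proof keeps an inequality strict after passing to a limit. For the function in our Proposition 4, this derivative is $-2F'F^2$, which vanishes at $\rho_0$ although $F(\rho_0)=1$.

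## 5 Final remarks

Theorem 1 and Propositions 3 and 4 show that the correction is exact in two senses.

- Under Assumption 1 and (S), Algorithm 1 drives the residual to zero from every interior starting point if and only if (B) holds.
- For fixed parameters, it does so on every problem satisfying Assumption 1 and (B) if and only if $\sum_k\sqrt{\eta_k}=\infty$.

When these conditions fail, particular runs may still converge, so our results do not conflict with the computations reported in [1]. Algorithm 2 converges under Assumption 1 alone, but we have not tested its numerical performance. We have also not decided whether [1, Theorem 2] is true without the condition on $b$ in Corollary 1.
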